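# The Price of Constraints Under Model Mismatch: Robust Constrained Reinforcement Learning in Arbitrary State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that meets its constraints in a simulator can fail them in deployment. Robust constrained reinforcement learning (RL) guards against this by imposing each constraint under its own worst-case transition kernel. For continuous state spaces, existing guarantees describe a single local update. We give a planner that is globally $\epsilon$-optimal and $\epsilon$-feasible on an arbitrary state space. For divergence uncertainty sets with bounded likelihood ratios, its number of simulator calls is polynomial in $1/\epsilon$ and independent of the state space. We also determine the degree of the polynomial. With $m$ constraints and discount factor $\gamma$, the optimal exponent is $(\log m+O(\log\log m))/\log(1/\gamma)$ at every positive level of mismatch. Without mismatch, the exponent is bounded independently of $m$. The lower bound uses robust constraints to enforce a recursive secret-sharing scheme.

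## 1 Introduction

An RL agent often has to respect limits on energy, latency or risk while it collects reward. Constrained Markov decision processes (MDPs) model such tasks (Altman, 1999). Training usually takes place in a simulator, so the constraints should also hold for transition kernels near the simulated one.

Sun, He, Miao and Zou (2024) proposed robust constrained policy optimization (RCPO) to handle this problem in large or continuous state spaces. They bound the loss of reward and the constraint violation in one update, assuming that nearly worst-case kernels can be found. They also identify the main obstacle: the worst-case kernel moves with the policy, and it differs between reward and utility. Two questions remain. Can the problem be solved globally at a cost independent of the state space? Does having several worst-case kernels make it intrinsically harder?

In this paper, we answer yes to both. Let $N(m,\epsilon)$ be the minimax number of simulator calls with $m$ constraints. For divergence uncertainty sets with bounded likelihood ratios and any positive size, we prove that, as $\epsilon\to0$,

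$$N(m,\epsilon)=(1/\epsilon)^{\frac{\log m+O(\log\log m)}{\log(1/\gamma)}}.$$

Thus $m$ robust constraints cost about as much as searching a tree with $m$ branches per step, even when there are two actions. Without mismatch, the same constraints cost only a polylogarithmic factor in $m$. With $m=\epsilon^{-c}$ constraints, for a small constant $c>0$, any fixed amount of mismatch raises the cost from polynomial to $\exp(\Theta(\log^2(1/\epsilon)))$.

Our algorithm has two steps. Step (i) estimates which vectors of worst-case values can be guaranteed from a state. The recursion has depth of order $\log(1/\epsilon)$, so even a factor $\log(1/\epsilon)$ per level would make it superpolynomial. We avoid that factor by combining multilevel sampling with a convex localization argument. Step (ii) converts these estimates into actions by maintaining a vector of promised values.

The lower bound starts from a simple observation. If both a utility and its negative are constrained, any variation of its continuation value across next states can be exploited by one of the two worst-case kernels. Robust constraints therefore force the agent to commit to a vector before it sees the next state. We make the committed vector a list of shares of a secret.

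## 2 Related Work

**Constrained RL under model uncertainty.** Wang, Miao and Zou (2022), Sun et al. (2024), Kitamura et al. (2025) and Ma et al. (2025) study optimization over stationary policies. Kitamura et al. (2026) give counterexamples to subgradient dominance in robust MDPs, together with hardness results. Ganguly and Ghosh (2025) show that Markov policies can be suboptimal. Their sample bound is linear in the number of states, and their comparator must meet the constraint along every trajectory. Our comparator is any feasible policy.

**Planning in large state spaces.** For unconstrained MDPs without mismatch, sparse sampling has a quasi-polynomial cost independent of the state space (Kearns, Mansour and Ng, 2002). Polynomial bounds appear in Beck et al. (2023) and in arXiv:2612.24076. Li, Hu, Kuhn and Li (2026) treat unconstrained robust MDPs on continuous spaces, using mixture uncertainty sets and linear function approximation. We know of no earlier state-space-independent bound for the global robust constrained problem.

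**Techniques.** Recursions over promised values go back to Abreu, Pearce and Stacchetti (1990). They appear in multi-objective stochastic games (Chen et al., 2013) and risk-constrained control (Chow and Pavone, 2013). We use multilevel Monte Carlo (Giles, 2008) recursively, as do Syed and Wang (2023). Our localization lemma is in the spirit of Agarwal et al. (2011). Secret sharing is due to Shamir (1979), random-code constructions appear in Chen et al. (2007), and Mossel and Peres (2003) used secret sharing to hide the root of a tree. The new element of our lower bound is its enforcement by robust constraints.

## 3 Preliminaries and Problem Formulation

### 3.1 Constrained MDP

Let $\mathcal S$ be a standard Borel space, $\mathcal A$ a finite set of at least two actions, $p=\{p_s^a\}$ the nominal kernel, and $s_0$ the initial state. There is a reward $c_0$ and there are utilities $c_1,\dots,c_m$, all measurable maps $\mathcal S\times\mathcal A\to[0,1]$. Write $c=(c_0,\dots,c_m)$, $n=m+1$ and $H=1/(1-\gamma)$, and let $\Delta_n$ be the probability simplex.

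Policies may be randomized and history dependent. Returns are normalized as $(1-\gamma)\sum_{t\ge0}\gamma^tc_i(s_t,a_t)$. The letter $C$ denotes absolute constants.

### 3.2 Robust MDP

Fix $\rho>0$, $\kappa\in[1,\infty)$, and a continuous convex function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(1)=0$. The uncertainty set is $(s,a)$-rectangular, with

$$\mathcal P_s^a=\{L\cdot p_s^a:\ 0\le L\le\kappa,\ \mathbb E_{p_s^a}L=1,\ \mathbb E_{p_s^a}\psi(L)\le\rho\}.$$

This covers conditional value-at-risk sets ($\psi=0$), and KL and $\chi^2$ balls with capped likelihood ratio. The case $\kappa=1$ has no mismatch. Section 5 removes the cap.

The robust value $V_i^\pi$ is the infimum of the expected $i$-th return when nature selects a member of $\mathcal P_s^a$ at each step, knowing the history. The infimum is taken separately for each $i$. These values obey the usual robust dynamic programming recursion. For stationary policies they equal the worst-case values over fixed kernels (Iyengar, 2005).

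For $\theta=(\eta,\nu)\in[0,1]^2$ and $x\in[0,1]$, define

$$\varphi_\theta(L)=\eta(1-L)+\nu\big(\psi(L)/\rho-1\big),\qquad g_\theta(x)=\min_{0\le L\le\kappa}\{Lx+\varphi_\theta(L)\}.$$

Then $-\kappa\le g_\theta\le1$ and $g_{(0,0)}=0$. Standard Lagrangian duality gives, for measurable $X:\mathcal S\to[0,1]$,

$$\min_{q\in\mathcal P_s^a}\mathbb E_qX=\max_{\theta\in[0,1]^2}\mathbb E_{p_s^a}\,g_\theta(X).\tag{1}$$

Restricting the multipliers to $[0,1]^2$ loses nothing. Indeed, $g_\theta(x)\le x-\nu$, and $g_\theta(x)$ is nondecreasing in $\eta$ for $\eta\le0$ and nonincreasing for $\eta\ge1$.

### 3.3 Problem Formulation

Given thresholds $d_1,\dots,d_m\in[0,1]$ that some policy meets, let

$$\mathrm{OPT}=\sup\{V_0^\pi:\ V_i^\pi\ge d_i\text{ for }i=1,\dots,m\}.$$

A *planner* knows everything except $p$. A simulator call at $(s,a)$ returns an independent draw from $p_s^a$. While acting in the real environment, the planner may call the simulator before each action. It thereby defines a randomized policy $\hat\pi$. We call $\hat\pi$ an *$\epsilon$-solution* if

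$$V_0^{\hat\pi}\ge\mathrm{OPT}-\epsilon,\qquad V_i^{\hat\pi}\ge d_i-\epsilon\quad(i=1,\dots,m).$$

For fixed $\gamma,\mathcal A,\psi,\rho,\kappa$, let $N(m,\epsilon)$ be the least total number of calls with which a planner gives an $\epsilon$-solution of every feasible instance, on every state space.

The benchmark $\mathrm{OPT}$ is at least the stationary optimum of Sun et al. (2024), and the guarantee holds in particular for every fixed kernel in the uncertainty set.

## 4 Multilevel Robust Constrained Planning

### 4.1 Algorithm Design

A single Lagrange multiplier does not suffice, because each worst-case kernel reweights the future differently. We let every multiplier be rescaled by its own likelihood ratio. For $\lambda\in\mathbb R_+^n$ and $\theta=(\theta_0,\dots,\theta_m)\in[0,1]^{2n}$, set $W_0=0$ and

$$G_t(s,\lambda,\theta)=\min_{L\in[0,\kappa]^n}\Big\{W_t(s,\lambda\circ L)+\sum_i\lambda_i\varphi_{\theta_i}(L_i)\Big\},\tag{2}$$

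$$W_{t+1}(s,\lambda)=\max_{a,\theta}\Big\{(1-\gamma)\,\lambda\cdot c(s,a)+\gamma\,\mathbb E_{s'\sim p_s^a}G_t(s',\lambda,\theta)\Big\},\tag{3}$$

where $\circ$ is the coordinatewise product. Let

$$\mathcal K_t(s)=\{z\in[0,1]^n:\ \lambda\cdot z\le W_t(s,\lambda)\text{ for all }\lambda\ge0\}.$$

**Lemma 4.1 (Robust constrained recursion).** For all $t$, $s$ and $\lambda\ge0$,

$$W_t(s,\lambda)=\max_{z\in\mathcal K_t(s)}\lambda\cdot z,\qquad G_t(s,\lambda,\theta)=\max_{z\in\mathcal K_t(s)}\sum_i\lambda_ig_{\theta_i}(z_i).\tag{4}$$

Moreover, the vector of $t$-step robust values of any policy started at $s$ lies in $\mathcal K_t(s)$.

The next lemma shows that each level of the recursion multiplies the cost by a factor independent of the accuracy. Put

$$\Lambda=C\kappa^3|\mathcal A|\log(2|\mathcal A|)\,n\log(2n),\qquad p_0=(800n)^{-2n}.$$

**Lemma 4.2 (Multilevel estimation).** For all $t,s$ and $\delta>0$, one can collect data with at most $\Lambda^t\delta^{-3}$ calls such that, for each fixed $\lambda\in\Delta_n$, the data determine $W_t(s,\lambda)$ to within $\delta$ with probability at least $1-p_0$.

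Fix $\delta\le1/2$ with $1/\delta$ an integer. Let $\mathcal N$ be a $\delta$-net of $\Delta_n$ in $\ell_1$, of size at most $(3/\delta)^n$.

**Step 1: Set estimation.** Take medians of $O(\log(1/\delta))$ independent runs of Lemma 4.2 and clip them to $[0,1]$. With probability at least $1-\delta$, the resulting $\widehat W(\lambda)$ is $\delta$-accurate on all of $\mathcal N$. Return

$$\widehat{\mathcal K}_t(s)=\{z\in[0,1]^n:\ \lambda\cdot z\le\widehat W(\lambda)+\delta\text{ for all }\lambda\in\mathcal N\}.$$

**Step 2: Promise keeping.** An *option* is a triple $o=(a,\lambda,\theta)$, where $\lambda\in\mathcal N$ and $\theta$ lies on the grid of mesh $\delta$. Given a set $\widehat{\mathcal K}$, let $z^o(\widehat{\mathcal K})$ be the lexicographically first maximizer of $\sum_i\lambda_ig_{\theta_i}(z_i)$ over it. At state $s$ with $t+1$ steps left, define

$$v_i(o)=(1-\gamma)c_i(s,a)+\gamma\,\mathbb E\,g_{\theta_i}\big(z_i^o(\widehat{\mathcal K}_t(s'))\big),\qquad s'\sim p_s^a.$$

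For each action, draw $O(n\delta^{-2}\log(|\mathcal A|/\delta))$ independent pairs $(s',\widehat{\mathcal K}_t(s'))$ and form the empirical versions $\hat v_i(o)$. Given the current promise $y\in[0,1]^n$, choose a distribution $\mu$ on options that maximizes

$$\min_i\big(\mathbb E_{o\sim\mu}\hat v_i(o)-y_i\big).\tag{5}$$

> **Algorithm 1: Multilevel Robust Constrained Planning**
>
> **Input:** horizon $h$, accuracy $\delta$.
>
> 1. Build $\widehat{\mathcal K}_h(s_0)$. Choose $y$ in it to maximize $y_0$ subject to $y_i\ge d_i-\gamma^h$ for $i\ge1$. If there is no such point, set $y=0$.
> 2. For $t=h-1,\dots,0$:
>    - At the current state, solve (5), draw $o\sim\mu$ and play its action.
>    - Observe the real next state $s'$, build a fresh $\widehat{\mathcal K}_t(s')$, and set $y\leftarrow z^o(\widehat{\mathcal K}_t(s'))$.
> 3. Act arbitrarily afterwards.

### 4.2 Theoretical Results

We first state the guarantee for Algorithm 1. It needs no smoothness of the dynamics, no function class and no oracle for worst-case kernels.

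**Theorem 4.3 (Global optimality).** Let $\epsilon\in(0,1)$ and $h=\lceil\log(4/\epsilon)/\log(1/\gamma)\rceil$, and let $\delta$ be a sufficiently small constant multiple of $\epsilon/(\kappa H)$. Then Algorithm 1 gives an $\epsilon$-solution, and

$$N(m,\epsilon)\le(C\kappa H/\epsilon)^7\,\Lambda^{h+1}.$$

For one constraint, bounded $\kappa$ and $\gamma\ge1/2$, the exponent of $1/\epsilon$ is $O(H\log|\mathcal A|)$. The hidden-leaf construction of Kearns et al. (2002) shows that this order is necessary even without constraints. The next theorem shows that the factor $m$ in $\Lambda$ is also necessary.

**Theorem 4.4 (Lower bound).** Let $\kappa>1$. Choose $\tau\in(0,1]$ so that every mean-one density with $|L-1|\le\tau$ is admissible. For integers $r,D,T\ge1$ and $J\ge2$, put $\ell=6rJ$ and $M=\ell^D$, and let $Q$ be the power of two in $[36J^2,72J^2)$. Suppose $m\ge6QM$, and put $k=1+\lceil\log_2(mQ^{2r})\rceil$.

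Let $1-\omega$ be the largest admissible probability of one outcome when the nominal distribution is uniform on $M+1$ outcomes, so that $\omega\ge1-\kappa/(M+1)$. Put $\beta=\gamma\omega(1-1/J)^D$. Then

$$0<\epsilon\le\frac{\tau\,\gamma^{k+2}\,\beta^T}{Hm^4(T+1)^2}\quad\Longrightarrow\quad N(m,\epsilon)\ge(r+1)^{DT}.\tag{6}$$

The proof compares with a stationary policy and uses only fixed kernels. The bound therefore also holds for the formulation of Sun et al. (2024) with $m$ constraints. Combining the two theorems gives our main result.

**Theorem 4.5 (The price of constraints).** Fix $\gamma,\mathcal A,\psi,\rho$ and $\kappa$. The constants below may depend on these parameters, but not on $m$ or $\epsilon$.

1. If $\kappa>1$, then as $\epsilon\to0$, both the lower and the upper limit of $\log N(m,\epsilon)/\log(1/\epsilon)$ are, for large $m$,
$$\frac{\log m+O(\log\log m)}{\log(1/\gamma)}.$$
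2. If $\kappa>1$, there are $m_0$ and $C_0$ such that, whenever $m\ge m_0$ and $\epsilon\le m^{-C_0}$,
$$m^{h_\epsilon/8}\le N(m,\epsilon)\le m^{2h_\epsilon},\qquad h_\epsilon=\frac{\log(1/\epsilon)}{\log(1/\gamma)}.$$
3. If $\kappa=1$, there is $C_1$ such that $N(m,\epsilon)\le(2\log(m+2)/\epsilon)^{C_1}$ for all $m$ and $\epsilon\in(0,1)$.

The leading term in part 1 does not depend on the size of the uncertainty set. For large $m$, the optimal exponent therefore jumps as soon as any mismatch is allowed.

## 5 Extensions and Implementation

**Zero violation.** Suppose some policy meets every constraint with slack $s\ge\epsilon$. Run Algorithm 1 with thresholds $d_i+\epsilon$. The robust value of a mixture is at least the mixture of robust values, so this tightening lowers the optimum by at most $\epsilon/s$. The output is exactly feasible and $(\epsilon+\epsilon/s)$-optimal. The lower bound persists under constant slack (Remark D.4).

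**Uncapped balls.** Given a density $L$ and $\kappa>2$, put $t_\kappa=\mathbb E(L-\kappa+1)_+$ and $L'=\min(L,\kappa-1)+t_\kappa$. Then $L'\le\kappa$ and $\mathbb EL'=1$. Both $L'$ and $L-L'$ are nondecreasing in $L$, so convexity and Chebyshev's association inequality give $\mathbb E\psi(L')\le\mathbb E\psi(L)$.

Hence capping changes robust values by at most $H\sup_Lt_\kappa$. This is $O(H\rho/\kappa)$ for $\chi^2$ balls and $O(H\rho/\log\kappa)$ for KL balls. Theorem 4.3 thus applies with $\kappa=O(1+\rho H/\epsilon)$ and $\kappa=\exp(O(1+\rho H/\epsilon))$, respectively. These bounds are independent of the state space but are not polynomial. Theorem 4.4 holds for uncapped balls with the same proof, and $\omega\to1$ as $M\to\infty$.

**Computation.** Our bounds count simulator calls. The post-processing uses nets of $n^{O(n)}$ points and $|\mathcal A|\delta^{-O(n)}$ options, so it is exponential in the number of constraints.

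## 6 Conclusion

Robust constrained RL with bounded likelihood ratios can be solved globally on any state space with polynomially many simulator calls. The separate worst-case kernels have an unavoidable cost of about a factor $m$ per step of the effective horizon. Our bounds identify the leading term of the exponent for large $m$. They leave open the exact exponent for small $m$, and whether uncapped $\chi^2$ balls admit a polynomial bound.

## A Proof of Lemma 4.1

We use induction on $t$, starting from $\mathcal K_0(s)=\{0\}$. Suppose the first identity in (4) holds at $t$. Substitute it into (2). The objective is convex in $L$ and linear in $z$, so the minimax theorem gives the second identity.

It follows that $W_{t+1}(s,\cdot)$ is convex, positively homogeneous and at most $\|\lambda\|_1$. Choosing $\theta_i=(0,0)$ shows that, as a function of $\lambda_i$, it is minimized at $0$. By convexity it is nondecreasing in each coordinate. Subadditivity then gives

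$$0\le W_{t+1}(s,\lambda+\lambda')-W_{t+1}(s,\lambda)\le\|\lambda'\|_1\qquad(\lambda'\ge0).$$

A subgradient $z$ at a strictly positive $\lambda$ therefore lies in $[0,1]^n$. By homogeneity, $z\in\mathcal K_{t+1}(s)$ and $\lambda\cdot z=W_{t+1}(s,\lambda)$. Continuity extends the first identity to all $\lambda\ge0$. All extrema are of continuous functions over compact sets, so they preserve measurability in $s$.

Now fix a policy started at $s$. For each first action $a$, let $z^a(s')\in\mathcal K_t(s')$ be the $t$-step robust value vector of its continuation. By (1), for suitable $\theta^a$, its $i$-th robust value over $t+1$ steps is

$$\sum_a\pi(a|s)\Big[(1-\gamma)c_i(s,a)+\gamma\,\mathbb E_{p_s^a}g_{\theta_i^a}(z_i^a(s'))\Big].$$

Multiply by $\lambda_i$ and sum over $i$. By (3) and (4), the result is at most $W_{t+1}(s,\lambda)$. ∎

## B Proof of Lemma 4.2

Let $F(x;\vartheta)$ be a function of a state or state-action pair $x$ and a parameter $\vartheta$. Call $F$ *$K$-estimable* if, for every $x$ and $\delta>0$, there is a sampling procedure such that:

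- it makes at most $K\delta^{-3}$ calls and does not depend on $\vartheta$;
- for each fixed $\vartheta$, its data yield a $\delta$-accurate estimate of $F(x;\vartheta)$ with probability at least $1-p_0$.

Adding a known function preserves $K$. Multiplying by a known factor of magnitude at most $b$ replaces $K$ by $b^3K$. A median of $2j$ independent estimates fails with probability at most $(4p_0)^j\le p_0^{j/2}$.

**Lemma B.1 (Expectations).** If $|F|\le1$ and $F$ is $K$-estimable with $K\ge1$, then $\mathbb E_{s'\sim p_s^a}F(s';\vartheta)$ is $CK\log(1/p_0)$-estimable.

*Proof.* For $\delta\ge1$, output $0$. Otherwise choose $u=2^{-I}\in(\delta/10,\delta/5]$. For a level $l\in\{1,\dots,I\}$, write $j=I-l+1$.

Draw $s'$ and put $X=F(s';\vartheta)$. Using $O(j)$ repetitions, obtain an estimate $X_l$ that is $2^{-l}$-accurate except with probability $8^{-j}$. Set $Y_0=0$, and let $Y_l$ be the projection of $X_l$ onto $[Y_{l-1}-2^{-l},Y_{l-1}+2^{-l}]$.

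Until the first failure, induction gives $|Y_l-X|\le2^{-l}$. If the first failure occurs at level $l$, then $|Y_I-X|\le2^{2-l}$. Hence

$$\mathbb E|Y_I-X|\le u+\sum_{j\ge1}8^{-j}2^{j+1}u\le2u.$$

Estimate $\mathbb E(Y_l-Y_{l-1})$ from $5^j$ independent draws, each computed only up to level $l$, and add these independent estimates. Since $|Y_l-Y_{l-1}|\le2^{j-1}u$, the total variance is at most $\sum_j4^{j-1}5^{-j}u^2\le u^2$. By Chebyshev's inequality, the error is at most $5u$ with probability at least $8/9$.

One level-$l$ draw costs at most $CjK8^l$ calls. The total is at most $CKu^{-3}\sum_jj(5/8)^j=O(K\delta^{-3})$. A median of $O(\log(1/p_0))$ repetitions completes the proof. ∎

**Lemma B.2 (Convex minimization).** Let $\mathcal B\subset\mathbb R^q$ be a full-dimensional box with $q\le2n$. Suppose $F(x;\vartheta,z)$ is continuous and convex in $z\in\mathcal B$, and has a known uniform bound. If $F$ is $K$-estimable with parameter $(\vartheta,z)$, then $\min_{z\in\mathcal B}F$ is $CK$-estimable.

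*Proof.* Fix $x,\vartheta$ and write $f(z)=F(x;\vartheta,z)$. Let $z^*$ be a minimizer and $f^*=f(z^*)$. We maintain a polytope $P\subset\mathcal B$ with nonempty interior, and a number $t$, such that

$$f\le f^*+t\ \text{ on }P,\qquad z^*\in P+(P-P).\tag{7}$$

Initially $P=\mathcal B$, and $t$ is $\delta$ times a sufficiently large power of two.

*One stage.* Use the norm with unit ball $U=P-P$, and put $\alpha=1/(64(q+1))$. By a fixed rule, take a maximal $\alpha$-separated subset of $\mathcal B\cap(P+U)$. This region lies in a ball of radius $2$, so the net has at most $(1+4/\alpha)^q\le1/p_0$ points.

With fresh data, estimate $f$ to within $t/16$ at every net point. Keep the points whose estimate exceeds the smallest estimate by at most $t/4$. Let $P'$ be their convex hull. We show that, if all estimates are accurate, $(P',t/2)$ satisfies (7).

Let $\bar z$ be the centroid of $P$. Minkowski's inclusion $-(P-\bar z)\subset q(P-\bar z)$ shows that $P$ contains the ball of radius $1/(q+1)$ about $\bar z$. Contract this ball towards $z^*$ by the factors $1/8$ and $1/16$. We obtain balls of radii $8\alpha$ and $4\alpha$, whose centers $z_1,z_2$ satisfy $z^*=2z_2-z_1$. By convexity, both balls lie in $\mathcal B\cap(P+U)$, and $f\le f^*+t/8$ on them.

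Every net point in these balls has estimate at most $f^*+3t/16$. No estimate is below $f^*-t/16$, so all such points are kept.

The net points in a ball of radius $R$ inside the region have a convex hull containing the concentric ball of radius $R-2\alpha$. To see this, maximize any linear functional over the concentric ball of radius $R-\alpha$ and move to a nearest net point. Thus $P'$ contains neighborhoods of $z_1$ and $z_2$, and $z^*\in P'+(P'-P')$.

Finally, every kept point has value at most $f^*+3t/16+t/4+t/16=f^*+t/2$. Convexity extends this bound to $P'$.

*Cost.* Stop when $t=\delta/2$, and estimate $f$ at one point of $P$ to within $\delta/2$, with failure probability $p_0/2$. If a degenerate polytope ever occurs, output $0$.

The $j$-th stage from the end needs accuracy $2^{j-5}\delta$. The same data serve all its net points. With $O(j)$ repetitions, each point fails with probability at most $p_0^22^{-j-1}$. The total failure probability is at most $p_0$, and the total cost is at most $CK\delta^{-3}\sum_jj8^{-j}$. The sampling schedule does not depend on $\vartheta$. ∎

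*Proof of Lemma 4.2.* The function $W_0$ is $1$-estimable. Suppose $W_t$ is $K$-estimable on $\Delta_n$.

Since $\|\lambda\circ L\|_1\le\kappa$, homogeneity makes the objective in (2) $\kappa^3K$-estimable. It is convex in $L$. By Lemma B.2, $G_t/\kappa$ is $CK$-estimable, and by (4) it lies in $[-1,1]$.

Lemma B.1 now makes $\mathbb EG_t$ a $C\kappa^3n\log(2n)K$-estimable function. By (2), it is concave in $\theta$. Maximizing over $\theta$ therefore costs another constant factor. Maximizing over actions costs a factor $C|\mathcal A|\log(2|\mathcal A|)$, by medians and a union bound. Hence $W_{t+1}$ is $\Lambda K$-estimable. ∎

## C Proof of Theorem 4.3

Define the shortfall of a promise by

$$e_t(s,y)=\max_{\lambda\in\Delta_n}\big(\lambda\cdot y-W_t(s,\lambda)\big)_+\le1.$$

When Step 1 succeeds, $\widehat{\mathcal K}_t(s)$ contains $\mathcal K_t(s)$, and each of its points has shortfall at most $4\delta$. Every promise comes from a set built after the state was observed. Its expected shortfall is therefore at most $5\delta$, whatever nature does.

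**One step.** Consider state $s$, promise $y$ and $t+1$ remaining steps. For $\lambda\in\mathcal N$, take a maximizer $(a,\theta)$ in (3) and round $\theta$ up to the grid. Since $\psi\ge0$, this decreases each $g_{\theta_i}$ by at most $(\kappa+1)\delta$. By (4) and the guarantee of Step 1, the resulting option satisfies

$$\lambda\cdot v(o)\ge W_{t+1}(s,\lambda)-C\kappa\delta.$$

Passing to a nearest net point gives such an option for every $\lambda\in\Delta_n$. By the minimax theorem, some distribution on options has

$$\mathbb Ev_i(o)\ge y_i-e_{t+1}(s,y)-C\kappa\delta\qquad\text{for all }i.\tag{8}$$

There are at most $|\mathcal A|(3/\delta)^{3n}$ options. Hoeffding's inequality makes all $\hat v_i(o)$ accurate to $\kappa\delta$ with probability at least $1-\delta$. Hence (8) holds for the option drawn by the algorithm, with a larger $C$.

Suppose nature now uses an admissible density $L$, and let $y'$ be the next promise. By the definition of $g$,

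$$g_{\theta_i}(y_i')\le L(s')y_i'+\varphi_{\theta_i}(L(s')).$$

The last term has nonpositive nominal expectation. Thus $v_i(o)$ is at most $(1-\gamma)c_i(s,a)$ plus $\gamma$ times the real conditional expectation of $y_i'$. Under every strategy of nature,

$$\mathbb Ey_i\le(1-\gamma)\,\mathbb Ec_i(s,a)+\gamma\,\mathbb Ey_i'+C\kappa\delta.$$

**All steps.** Summing with discount weights gives

$$V_i^{\hat\pi}\ge\mathbb Ey_i^{\mathrm{init}}-\gamma^h-C\kappa H\delta.$$

By Lemma 4.1, $\mathcal K_h(s_0)$ contains the truncated value vector of every feasible policy. Truncation loses at most $\gamma^h$. With probability at least $1-\delta$, the initial promise therefore satisfies $y_0\ge\mathrm{OPT}-\gamma^h$ and $y_i\ge d_i-\gamma^h$ for $i\ge1$. The total loss is at most $2\gamma^h+C\kappa H\delta\le\epsilon$.

**Number of calls.** The algorithm builds $O(h|\mathcal A|n\delta^{-2}\log(|\mathcal A|/\delta))$ sets. Each costs $O(\Lambda^h\delta^{-3}\log(1/\delta))$ calls. Since $h$ and $\log^2(1/\delta)$ are both $O(1/\delta)$, the total is $O(\Lambda^{h+1}\delta^{-7})$. ∎

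## D Proof of Theorem 4.4

### D.1 Recursive secret sharing

Let $\mathbb F$ be the field with $Q$ elements. Given $g\in\mathbb F^\ell$ and $\Gamma\in\mathbb F^{2r\times\ell}$, a *codeword with secret $b$* is a vector $f=bg+\xi\Gamma$ with $\xi\in\mathbb F^{2r}$.

**Lemma D.1.** One can choose $g$ and $\Gamma$ so that:

1. any $r$ columns of $\Gamma$ are linearly independent;
2. codewords with different secrets agree in fewer than $\ell/J$ positions.

*Proof.* Choose all entries independently and uniformly. The first property fails with probability at most $\binom\ell rQ^{-r}\le(6eJ/Q)^r<1/2$.

A fixed codeword with nonzero secret is uniform, and $\ell/J=6r$. By linearity, the second property fails with probability at most

$$Q^{2r+1}\binom\ell{6r}Q^{-6r}\le(e^2J^2/Q)^{3r}<1/2.\qquad∎$$

Write $\sec(f)$ for the secret of $f$. Consider the tree of words over $[\ell]$ of length at most $DT$. The root $\varnothing$ holds a secret $\sigma_\varnothing\in\{0,1\}$. Each internal node $w$ draws a codeword $f_w$ with secret $\sigma_w$, using a fresh uniform $\xi$. Its child $wx$ receives $\sigma_{wx}=f_w(x)$.

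**Lemma D.2.** If an algorithm adaptively reads fewer than $(r+1)^{DT}$ leaf secrets, the law of its transcript does not depend on $\sigma_\varnothing$.

*Proof.* We first treat a fixed set of fewer than $(r+1)^i$ leaves in a tree of height $i$, by induction on $i$. For $i=0$ the set is empty.

For $i\ge1$, at most $r$ child subtrees contain $(r+1)^{i-1}$ or more of the leaves. The secrets of these children are independent and uniform by Lemma D.1. In every other subtree, the observed leaves have a law that does not depend on that subtree's secret. The subtrees are independent given their secrets, so the claim follows.

For an adaptive algorithm, fix its random coins. The probability of a transcript is the probability that a fixed set of leaves takes specified values. ∎

### D.2 The instance

**Transitions.** Nodes of length $tD$ are *stations of stage $t$*, for $0\le t\le T$. From $s_0$, both actions $0$ and $1$ lead to the root station. Any further actions duplicate action $1$.

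At a station the agent may *continue* or *exit*. Continuing from a station $v$ of stage $t<T$ leads uniformly to one of $M+1$ successors: the stations $vy$ with $y\in[\ell]^D$, and a *dummy* $v*$. A dummy offers the same two actions. Continuing from a dummy or from stage $T$ leads to an absorbing state that pays nothing.

Exiting opens a deterministic binary tree of choices that ends in absorbing states, called *tickets*. A ticket selected at stage $t$ is entered at time $t+k+1$. Its payoffs therefore have weight $\gamma^{t+k+1}$. Deterministic transitions admit no perturbation.

**Utilities.** Each nonroot node has a unique form $w=vy$, where $v$ is a station of some stage $t$ and $1\le|y|\le D$. Its *register* is $(t\bmod2,y)$, and we call $t\bmod 2$ the *group* of the register. The root has a separate register. There are at most $3M$ registers.

A *coordinate* is a register paired with an element of $\mathbb F$. Let $[w,b]$ be the unit vector for the register of $w$ and the element $b$.

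We specify signed payment vectors $u$ with entries in $[-1,1]$, equal to zero unless stated otherwise. Each coordinate $j$ gives two utilities, $(1+u_j)/2$ and $(1-u_j)/2$, both with threshold $1/2$. This uses at most $6QM$ constraints. Any remaining utilities and thresholds equal $1/2$.

Put $\mu=1/(2HM(T+1))$. The first action $a_0$ pays $H\gamma^{k+1}\mu[\varnothing,a_0]$, which contributes $\gamma^{k+1}\mu[\varnothing,a_0]$ to the return. There are three kinds of tickets.

- *Codeword tickets.* At a station $v$ of stage less than $T$, there is one for each $w=vy$ with $0\le|y|<D$ and each codeword $f$. It pays
$$\gamma\sum_{x\in[\ell]}[wx,f(x)]-\gamma_w[w,\sec(f)],$$
where $\gamma_w=1$ if $w=v$ and $\gamma_w=\gamma$ otherwise.
- *Leaf tickets.* At a station $v$ of stage $T$, there is one for each $b\in\mathbb F$. It pays $-[v,b]$ and has reward $\mathbf 1\{b=\sigma_v\}$.
- *Offset tickets.* At a successor $v'$ of $v$, including the dummy, there is one for each station $vy\ne v'$ with $y\in[\ell]^D$ and each $b\in\mathbb F$. It pays $-[vy,b]$.

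Each exit has at most $mQ^{2r}$ tickets, so $k-1$ binary choices suffice. Unused branches pay nothing, and all other rewards are zero.

We give each leaf ticket a rewarded and an unrewarded copy, and let the last transition select the correct one. The state space and payoff functions are then independent of the secrets. Each simulator call depends on at most one leaf secret.

### D.3 Robust constraints enforce the sharing

For a policy $\pi$, let $\epsilon_\pi=\max_{i\ge1}(1/2-V_i^\pi)_+$. Let $P_\pi$ be the probability that $a_0\neq\sigma_\varnothing$. Put

$$V^*=\mu\gamma^{k+1}(\gamma\omega)^T,\qquad B=\frac{12(DT+1)QM(M+1)}{\tau\gamma}.$$

**Lemma D.3.** A feasible stationary policy has robust reward $V^*$. Every policy satisfies

$$V_0^\pi\le V^*\big(1-(1-1/J)^{DT}P_\pi\big)+B\epsilon_\pi.$$

*Proof.* Under a fixed kernel, the probability of reaching a ticket $o$ is the product of the transition probabilities along its path and a number $Z(o)$ that depends only on the policy. For a station or dummy $v$, define

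$$S_v=\sum_{o\text{ at }v}Z(o)u(o)+\gamma\operatorname*{mean}_{v'\text{ successor of }v}S_{v'},$$

omitting the second term at dummies and at stage $T$. The nominal expected signed return is $\gamma^{k+1}\big(\mu\,\mathbb E[\varnothing,a_0]+S_\varnothing\big)$.

**A feasible policy.** Play $a_0=\sigma_\varnothing$. Assign $Z=\mu$ to every codeword ticket $(w,f_w)$, every leaf ticket $(v,\sigma_v)$ and every offset ticket $(vy,\sigma_{vy})$. Assign zero to the others. These weights sum to at most $2M(T+1)\mu\le1$ along any path, so a stationary policy realizes them.

The codeword payments at a station $v$ telescope to $\gamma\mu\sum_{y\in[\ell]^D}[vy,\sigma_{vy}]-\mu[v,\sigma_v]$. Backward induction now shows that every successor $v'$ of $v$ has

$$S_{v'}=-\mu\sum_{y\in[\ell]^D}[vy,\sigma_{vy}],$$

and that $S_\varnothing=-\mu[\varnothing,\sigma_\varnothing]$. All successors have the same vector, so nature cannot affect the expected signed return, which is zero. The policy is feasible. Nature minimizes its reward by giving each dummy probability $1-\omega$, which yields $V^*$.

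**Near-feasibility forces agreement.** Now take any policy. Under every admissible kernel, each coordinate of its expected signed return lies in $[-2\epsilon_\pi,2\epsilon_\pi]$.

Fix a stage $t<T$, a coordinate $j$, and distinct successor labels $y,y'\in[\ell]^D\cup\{*\}$. At each station $v$ of stage $t$, move probability $\tau/(M+1)$ between $vy$ and $vy'$, in the direction that increases coordinate $j$. This kernel and its reverse are admissible. They change the return by

$$\pm\,\tau\gamma^{k+t+2}(M+1)^{-t-1}\sum_v|S_{vy,j}-S_{vy',j}|.$$

Write $\operatorname{avg}_v$ for the average over stations of stage $t$. Since $\omega\le M/(M+1)$,

$$\operatorname{avg}_v|S_{vy,j}-S_{vy',j}|\le\zeta:=\frac{2(M+1)\epsilon_\pi}{\tau\gamma^{k+1}(\gamma\omega)^T}.\tag{9}$$

A dummy at stage $t$ pays nothing in group $t\bmod2$. Comparing stations with their dummy siblings in (9) gives

$$\operatorname{avg}_v|S_{v,j}|\le\zeta\qquad\text{for stage }t\text{ and }j\text{ in group }t\bmod2.\tag{10}$$

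For $t=0$, (10) follows directly from the bound on the nominal return.

**Agreement passes shares down the tree.** Let $X_w(b)$ be the total weight $Z$ of the codeword or leaf tickets for node $w$ with secret $b$. Let $R_{wx}(b)$ be the total weight of the codeword tickets $(w,f)$ with $f(x)=b$.

Fix a stage $t<T$, a word $y$ with $1\le|y|\le D$, and the coordinate $j=((t\bmod2,y),b)$. Let $v$ range over the stations of stage $t$.

If $|y|<D$, then

$$R_{vy}(b)-X_{vy}(b)=S_{v,j}/\gamma-\operatorname*{mean}_{y'}S_{vy',j}.$$

No ticket at stage $t+1$ pays in coordinate $j$. Applying (10) at stages $t$ and $t+2$ bounds the average absolute value by $\zeta/\gamma+\zeta$.

If $|y|=D$, the station $vy$ has no offset ticket in coordinate $j$. Hence

$$R_{vy}(b)-X_{vy}(b)=\frac{S_{v,j}}\gamma-\Big(\operatorname*{mean}_{y'}S_{vy',j}-S_{vy,j}\Big)-\gamma\operatorname*{mean}_{y''}S_{vyy'',j}.$$

By (9) and (10), the three terms have average absolute values at most $\zeta/\gamma$, $\zeta$ and $M\zeta$. The factor $M$ arises because fixing $y$ selects a $1/M$ fraction of stage $t+2$. In both cases, terms beyond stage $T$ are absent.

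Put $E=3QM\zeta/\gamma$. At every positive depth of the sharing tree we have shown that

$$\operatorname{avg}_w\sum_b|R_w(b)-X_w(b)|\le E.\tag{11}$$

The root register likewise gives $\sum_b|X_\varnothing(b)-\mu\Pr(a_0=b)|\le E$.

**A wrong secret stays wrong.** Averaging over nodes of depth $i$, define

$$A_i=\operatorname{avg}_w\sum_bX_w(b),\qquad F_i=\operatorname{avg}_w\sum_{b\ne\sigma_w}X_w(b).$$

A codeword with a wrong secret disagrees with $f_w$ in at least a $1-1/J$ fraction of positions. Thus (11) gives

$$A_0\le\mu+E,\quad A_{i+1}\le A_i+E,\qquad F_0\ge\mu P_\pi-E,\quad F_{i+1}\ge(1-1/J)F_i-E.$$

By symmetry and convexity, nature may give each dummy probability $1-\omega$ and split the rest equally. Under this kernel, the reward is $\gamma^{k+1}(\gamma\omega)^T(A_{DT}-F_{DT})$. This is at most

$$\gamma^{k+1}(\gamma\omega)^T\Big[\mu-(1-1/J)^{DT}\mu P_\pi+2(DT+1)E\Big],$$

which is the claimed bound. ∎

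*Proof of Theorem 4.4.* By Lemma D.3, an $\epsilon$-solution satisfies

$$P_\pi\le\frac{2B\epsilon}{\mu\gamma^{k+1}\beta^T}\le\frac{96\,QM^4H(T+1)^2\,\epsilon}{\tau\gamma^{k+2}\beta^T}\le\frac13.$$

Here we used $B\ge1$, $D\le M$, $m\ge6QM$ and the hypothesis of (6).

Now draw $\sigma_\varnothing$ uniformly and share it at random. By Lemma D.2, a planner with fewer than $(r+1)^{DT}$ calls chooses $a_0$ independently of $\sigma_\varnothing$. Some instance then has $P_\pi\ge1/2$, a contradiction. ∎

**Remark D.4 (Constant slack).** Prepend a state with all payoffs $1/2$ and two actions. One leads to an absorbing state with utilities $1$ and reward $0$, which gives slack $\gamma/2$. The other enters the instance above, with reward changed to $(1+c_0/B)/2$.

Suppose an $\epsilon$-solution takes the first action with probability $x$ and otherwise follows $\pi$. The constraints give $(1-x)\epsilon_\pi\le x/2+\epsilon/\gamma$. Near-optimality and Lemma D.3 give $x\le(1-x)\epsilon_\pi+2\epsilon/\gamma$. Hence $x\le6\epsilon/\gamma$, $\epsilon_\pi=O(\epsilon/\gamma)$ and $V_0^\pi\ge V^*-2B\epsilon/\gamma$. The proof above then applies with $\epsilon$ smaller by a factor $O(1/\gamma)$.

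## E Proof of Theorem 4.5

**Part 1.** Theorem 4.3 bounds the upper limit by $7+\log\Lambda/\log(1/\gamma)$, and $\log\Lambda=\log m+O(\log\log m)$.

For the lower limit, apply Theorem 4.4 with $D=1$, $J=\lceil\log m\rceil$ and $r=\lfloor m/(36QJ)\rfloor$. Then

$$\log(r+1)=\log m-O(\log\log m),\qquad\log(1/\beta)=\log(1/\gamma)+O(1/\log m).$$

For fixed $m$ and $\epsilon\to0$, condition (6) permits $T=(1-o(1))\log(1/\epsilon)/\log(1/\beta)$. The lower limit is therefore at least $\log(r+1)/\log(1/\beta)$.

**Part 2.** Since $\epsilon^{-7}=\gamma^{-7h_\epsilon}$, Theorem 4.3 gives $N(m,\epsilon)\le(O(m\log m))^{h_\epsilon+O(1)}$. This is at most $m^{2h_\epsilon}$ in the stated range.

For the lower bound, take $J=\lceil\log m\rceil$, $r=\lceil\sqrt{\log m}\rceil$, and the largest $D$ with $6Q\ell^D\le m$. As $m\to\infty$,

$$(r+1)^D=m^{1/3-o(1)},\qquad D=o(J),\qquad\beta\to\gamma,\qquad k=O(\log m).$$

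Let $T=\lceil h_\epsilon/2\rceil$. For large $m$ we have $\beta^T\ge\beta\epsilon^{0.6}$. The other factors in (6) are at least $m^{-O(1)}/\log^2(1/\epsilon)$. So the hypothesis of (6) holds when $\epsilon\le m^{-C_0}$ and $C_0$ is large. It gives $N(m,\epsilon)\ge m^{h_\epsilon/8}$.

**Part 3.** When $\kappa=1$, values are linear in the payoff and in mixtures of policies, so the standard Lagrangian reduction applies. Let $\delta$ be a small constant multiple of $\epsilon$. For $\lambda\in\Delta_n$, Theorem 4.3 with no constraints and reward $\lambda\cdot c$ gives a policy $\pi_\lambda$ with

$$\lambda\cdot V^{\pi_\lambda}\ge\sup_\pi\lambda\cdot V^\pi-\delta.$$

Its cost is polynomial in $1/\epsilon$ and independent of $m$. Simulating $\mathrm{poly}(\log(2n),1/\delta)$ truncated episodes gives an estimate $\widehat V$ of its value vector. We use enough episodes that all estimates below are $\delta$-accurate in every coordinate with probability at least $1-\delta$.

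For each $d_0\in\delta\mathbb Z\cap[0,1]$, put $d=(d_0,\dots,d_m)$. Run the Hedge algorithm (Freund and Schapire, 1997) over $\lambda$, with loss vector $\widehat V^{\pi_\lambda}-d$. After $O(\delta^{-2}\log(2n))$ rounds its average regret is at most $\delta$.

If some policy has $V^\pi\ge d$, every round has weighted loss at least $-2\delta$. The average estimated vector is then at least $d-3\delta$ in each coordinate. Take the largest $d_0$ that passes this test, and execute one of its policies chosen uniformly. This is an $O(\delta)$-solution, at a total cost polynomial in $\log(m+2)$ and $1/\epsilon$. ∎
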